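# A Square-Root Law for Quantum Semiparametric Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mode sorting outperforms direct imaging for incoherent objects far below the diffraction limit, but much less is known about objects of arbitrary size and shape. We show that their quantum limit obeys a simple law: $N$ photons under the best quantum measurement are worth about $N^2$ photons under direct imaging. The law is proved for weak sources in any dimension, a clear circular or rectangular aperture, and any bounded field of view made of convex pieces with a common inner radius. It governs the minimax risk of every decision problem with a bounded loss, once a faint unknown background is allowed for. It holds up to factors polynomial in $\ln N$, the field size, the inverse inner radius, and the inverse tolerances. One fixed mode sorter realizes it for all tasks. For sources whose density is bounded above and away from zero, we also prove that the Helstrom information operator is the square root of the Fisher information operator of direct imaging, up to factors of the same kind. This determines the generalized Helstrom bound for every linear functional to the same accuracy. Finally, for a circular aperture and field, we find the exact exponent with which the cost of estimating a frequency beyond the cutoff grows with the field radius. The quantum exponent is half that of direct imaging. The key step is a construction of influence operators by holomorphic extension.

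## I. Introduction

Diffraction leaves the fine details of a bounded object encoded in its image, but photon shot noise makes them expensive to recover. Tsang, Nair, and Lu [1] discovered that much of the expense can be caused by the camera. Spatial-mode demultiplexing (SPADE) resolves two close point sources with far fewer photons. Reference [2] reviews the work that followed.

For an unknown extended object, the problem is semiparametric. Tsang, Albarelli, and Datta [3] built a quantum theory for such problems around the generalized Helstrom bound (GHB), the least variance of an influence operator. They identified incoherent imaging as the hardest kind of model for their methods, because both the tangent space and its orthocomplement have infinite dimension. They left its GHB undetermined.

Analytic progress has mostly relied on small objects. For an object of width $\Delta\to0$, the scalings of the moment errors with $\Delta$ are known and are achieved by SPADE [4–7], and the prefactors have been studied numerically [8]. Wang *et al.* [9] found analogous scalings for several small sources by perturbation theory and numerics. Larger objects have been treated with a known shape [10], by numerical optimization [11], or through a set of Fourier amplitudes [12]. The work closest to ours is that of Tsang [13], who defines singular values for direct imaging, SPADE, and the quantum state, and compares them numerically. To our knowledge, no general relation between the quantum limit and the direct-imaging limit has been proved for objects of arbitrary size.

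Here we prove such a relation. Under the assumptions in Sec. II, the best quantum measurement reduces the photon cost to its square root, up to polynomial factors, and no collective measurement reduces it further. We use no expansion in the object size, and our minimax results need no unbiasedness assumption.

The method starts from the geometric picture of Ref. [3]. An operator on band-limited fields has a kernel that is holomorphic in two sets of variables. Unbiasedness fixes this kernel only on the diagonal. Finding an influence operator with a small variance therefore amounts to extending a holomorphic function from the diagonal with a small weighted norm, and the Ohsawa–Takegoshi theorem [14,15] does this. Applying that theorem to a diagonal is an idea from complex geometry, used by Demailly, Ein, and Lazarsfeld [16] and, for norms on products of sections, by Finski [17]. We also borrow Le Cam's comparison of experiments [18] and Huber's contamination model [19].

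## II. Preview of the results

Let the unknown source distribution $F$ be supported in a field of view $V\subset\mathbb R^d$. We assume that $V$ is compact, lies in the ball $|X|\le L$, and is a union of convex sets that each contain a ball of radius $r$. Lengths are in diffraction units, and we take $r\le1\le L$. A disc, a rectangle, and a collection of small patches all qualify. For this preview, let the aperture be circular or rectangular.

The accuracy of our results is described by
$$
P(T)\equiv\left[C\,\frac Lr\ln(2T)\right]^{C},\qquad T\ge1,\tag{2.1}
$$
where $C$ depends only on the aperture.

Consider any task with a loss in $[0,1]$ that is 1-Lipschitz in $F$ for the total-variation norm. After normalization, examples include

1. estimating a moment, a Fourier coefficient, or any other bounded linear functional of $F$,
2. reconstructing $F$ in the Wasserstein distance,
3. reconstructing, in $L^1$, the image that a larger aperture would have formed.

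Let $N_{\rm D}(\alpha)$ and $N_{\rm Q}(\alpha)$ be the least photon numbers needed for a worst-case risk $\alpha$, with direct imaging and with arbitrary quantum measurements, respectively. For every tolerance $0<\gamma\le1$, we prove
$$
N_{\rm Q}(\alpha+\gamma)\le\gamma^{-5/2}\,P\!\left(\frac{N_{\rm D}(\alpha)}{\gamma}\right)\sqrt{N_{\rm D}(\alpha)},\tag{2.2}
$$
$$
N_{\rm D}(\alpha+\gamma)\le\gamma^{-2}\,P\!\left(\frac{N_{\rm Q}(\alpha)}{\gamma}\right)N_{\rm Q}(\alpha)^2.\tag{2.3}
$$

The law also has a local form. Suppose that the density of $F$ is bounded above and away from zero on $V$. Let $s_j$ be the singular values of direct imaging, and let $b_j$ be the coefficients of a function $b$ in the singular basis. The per-photon Cramér–Rao bound of direct imaging and the GHB for $\beta=\int b\,dF$ satisfy
$$
\tilde{\mathsf C}=\sum_j\frac{b_j^2}{s_j^2},\qquad
\sum_j\frac{b_j^2}{s_jP(1/s_j)}\le\tilde{\mathsf H}\le\sum_j\frac{b_j^2P(1/s_j)}{s_j}.\tag{2.4}
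$$

The factors $P$ do not affect the exponent of a cost that is exponential in $L$. For example, take a circular aperture with incoherent cutoff frequency $\Omega$ and a circular field of radius $L\to\infty$. Estimating the Fourier coefficient at frequency $s\Omega$, $s>1$, to a fixed accuracy costs
$$
N_{\rm Q}=e^{\Omega L[\Xi(s)+o(1)]},\quad N_{\rm D}=e^{2\Omega L[\Xi(s)+o(1)]},\quad
\Xi(s)\equiv\int_1^s\sqrt{\frac{s^2-t^2}{t^2-1}}\,dt.\tag{2.5}
$$
For this task, the quantum advantage grows exponentially with the size of the field.

Section III defines the model. Section IV constructs the influence operators, and Sec. V builds estimators from them. Section VI proves the square-root law, Sec. VII proves Eq. (2.4), and Sec. VIII proves Eq. (2.5).

## III. Imaging with band-limited fields

### A. The model

The aperture is a compact convex set $A\subset\mathbb R^d$ with nonempty interior and $A=-A$. Choose the unit of length so that its volume is $|A|=(2\pi)^d$. Let $\mathcal H$ be the space of square-integrable functions with spectrum in $A$, and define
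$$
\psi(x)=\frac1{(2\pi)^d}\int_Ae^{ik\cdot x}dk,\qquad\psi_X(x)=\psi(x-X).
$$
Then $\psi$ is real, $\|\psi\|=1$, $|\psi|\le1$, and $\langle\psi_X|u\rangle=u(X)$ for $u\in\mathcal H$.

Let $\mathcal G$ be the set of probability measures on $V$, and let $U\in\mathcal G$ be the uniform one. For a real signed measure $\mu$ on $V$, write $\mu(f)=\int f\,d\mu$, let $\|\mu\|_1$ be its total variation, and put
$$
\rho(\mu)=\int|\psi_X\rangle\langle\psi_X|\,d\mu(X),\qquad p_\mu(x)=\int\psi(x-X)^2\,d\mu(X).\tag{3.1}
$$
In the weak-source model [1,3], $N$ photons from $F\in\mathcal G$ have the state $\rho(F)^{\otimes N}$. Direct imaging yields independent samples from the density $p_F$.

To bound the performance of direct imaging from below, we need the **tail condition**: for some constant $C$,
$$
\psi(x+u)^2\le\left[\frac{C(1+|u|)}t\right]^C\int_{|v|\le t}\psi(x+v)^2dv
\quad\text{for all }x,u\in\mathbb R^d,\ 0<t\le1.\tag{3.2}
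$$
Appendix A verifies it when $A$ is a ball or a box. We say explicitly where it is assumed.

Positive constants $c$ and $C$ depend only on $A$ unless stated otherwise. They may change from line to line, as may the constant in $P$. Products of factors $P(T)$ are then again bounded by $P(T)$, and so are $P(T^C)$ and $P(TP(T))$. Likewise, for $x\ge1$, an inequality $N\ge xP(N)$ has an integer solution $N\le xP(x)$, with a larger constant in the second $P$.

### B. Symbols and two seminorms

Let $h(y)=\max_{k\in A}k\cdot y$. Define $\mathcal B$ as the space of bounded real functions on $\mathbb R^d$ with spectrum in $2A$. By the Paley–Wiener and Phragmén–Lindelöf theorems, these are exactly the bounded real functions with an entire extension that obeys
$$
|f(z)|\le\|f\|_\infty\,e^{2h(\operatorname{Im}z)},\qquad z\in\mathbb C^d.
$$
Here $\|f\|_\infty$ is the supremum over $\mathbb R^d$. We write $\|f\|_V$ for the supremum over $V$. Superresolution involves functions with $\|f\|_\infty\gg\|f\|_V$.

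The symbol of a bounded self-adjoint operator $\delta$ on $\mathcal H$ is
$$
\sigma_\delta(X)=\langle\psi_X|\delta|\psi_X\rangle,\qquad\text{so that}\qquad\operatorname{tr}\delta\rho(\mu)=\mu(\sigma_\delta).
$$
Since $\|\psi_z\|\le e^{h(\operatorname{Im}z)}$, the entire extension $\langle\psi_{\bar z}|\delta|\psi_z\rangle$ shows that $\sigma_\delta\in\mathcal B$ and $\|\sigma_\delta\|_\infty\le\|\delta\|_{\rm op}$.

The two experiments will be described by the seminorms
$$
|\mu|_{\rm D}=\sup_{0\ne f\in\mathcal B}\frac{|\mu(f)|}{\|f\|_\infty},\qquad
|\mu|_{\rm Q}=\sup_{0\ne f\in\mathcal B}\frac{|\mu(f)|}{\sqrt{\|f\|_V\|f\|_\infty}}.\tag{3.3}
$$
Taking $f=\sigma_\delta$ bounds the trace norm:
$$
\|\rho(\mu)\|_1\le|\mu|_{\rm D}.\tag{3.4}
$$

### C. Two lemmas

The first lemma is an inequality of Bernstein–Walsh type.

**Lemma 1.** *Let $g$ be entire on $\mathbb C^d$, with $|g(z)|\le Me^{a|\operatorname{Im}z|}$ everywhere and $|g|\le m$ on $V$, where $0<m\le M$ and $a\ge0$. Put*
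$$
\Lambda=1+aL+\ln(M/m),\qquad r_*=cr/\Lambda^4,
$$
*where $c$ is a sufficiently small absolute constant.*

*(i) At all points of $\mathbb C^d$ within distance $r_*$ of $V$, we have $|g|\le4m$.*

*(ii) If $m=\|g\|_V$, then $V$ contains a ball of radius $rr_*/(32L)$ on which $|g|\ge m/2$.*

*Proof.* See Appendix B. ∎

If $|g(z)|\le Me^{2h(\operatorname{Im}z)}$, it follows that, for every $T\ge1$,
$$
\|g\|_V\le P(T)\,U(|g|)+M/T.\tag{3.5}
$$
Indeed, if $\|g\|_V>M/T$, the ball in part (ii) has $U$-measure at least $1/P(T)$.

The second lemma shows that $|\mu|_{\rm D}$ measures the size of the image $p_\mu$.

**Lemma 2.** *If $\|\mu\|_1\le2$ and $T\ge1$, then*
$$
|\mu|_{\rm D}\le P(T)\left(\|p_\mu\|_{L^2}+1/T\right).\tag{3.6}
$$
*Under the tail condition, we also have, for every $x\in\mathbb R^d$,*
$$
|p_\mu(x)|\le P(T)\left(|\mu|_{\rm D}+1/T\right)p_U(x).\tag{3.7}
$$

*Proof.* See Appendix C. ∎

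## IV. Influence operators via holomorphic extension

If $\sigma_\delta=f$ on $V$, then $\delta-\beta$ is an influence operator for $\beta=F(f)$ at every $F$. Its variance is at most $\int\|\delta\psi_X\|^2dF(X)$.

A special case suggests what to expect. If $f=|u|^2$ with $u\in\mathcal H$, then $\delta=|u\rangle\langle u|$ has symbol $f$, and $\|\delta\psi_X\|^2=f(X)\int f\,dx$. The large values of $f$ outside $V$ enter only to the first power. A general $f$ has no such factorization, but the next theorem shows that the conclusion survives.

**Theorem 1.** *Let $f\in\mathcal B$ satisfy $\|f\|_V\le1$ and $\|f\|_\infty\le M$, with $M\ge1$. For every $0<\theta<1$, there is a self-adjoint Hilbert–Schmidt operator $\delta$ on $\mathcal H$ such that*
$$
\|f-\sigma_\delta\|_V\le\theta,\qquad\sup_{X\in V}\|\delta\psi_X\|^2\le P(M)\,M,\qquad\|\delta\|_{\rm HS}\le P(M)\,M/\theta.\tag{4.1}
$$

We use Ohsawa's version [15] of the extension theorem, specialized to the diagonal of $\mathbb C^d\times\mathbb C^d$. Let $\varphi(z,w)$ be a smooth plurisubharmonic function, and let $g$ be entire on $\mathbb C^d$. If the right-hand side below is finite, there is an entire function $G$ with $G(z,z)=g(z)$ and
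$$
\int_{\mathbb C^{2d}}\frac{|G(z,w)|^2e^{-\varphi(z,w)}}{(1+|z-w|^2)^{d+1}}\le C_d\int_{\mathbb C^d}|g(z)|^2e^{-\varphi(z,z)}.\tag{4.2}
$$
The integrals use Lebesgue measure, and $C_d$ depends only on $d$.

*Proof of Theorem 1.* Steps 1–3 approximate $f$ within $1/8$ on $V$, and Step 4 iterates.

*Step 1: Shrink the spectrum.* Take $r_*$ from Lemma 1 applied to $f$ with $m=1$, so that $1/r_*\le P(M)$. Set
$$
\eta=cr_*/L,\qquad g(z)=f((1-\eta)z).
$$
By Cauchy's estimate, the directional derivatives of $f$ are at most $8/r_*$ within distance $r_*/2$ of $V$. For small enough $c$, we therefore have $\|g-f\|_V\le1/16$, and $|g|\le4$ within distance $r_*/2$ of $V$. We also have $|g(z)|\le Me^{2(1-\eta)h(\operatorname{Im}z)}$.

*Step 2: Extend from the diagonal.* We let $g$ supply its own weight, shared equally between the two variables:
$$
W=\sqrt{1+|g|^2},\qquad\varphi(z,w)=\ln W(z)+\ln W(w)+(d+1)\ln(1+|z|^2).
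$$
This $\varphi$ is smooth and plurisubharmonic. Since $|g(z)|^2e^{-\varphi(z,z)}\le(1+|z|^2)^{-d-1}$, the right-hand side of Eq. (4.2) is at most $C$. Let $G$ be the resulting extension.

The sub-mean-value inequality on a product of two balls of radius $r_*/2$ gives
$$
|G(z,w)|^2\le P(M)\,(1+|z|+|w|)^{4d+4}\,W_*(z)W_*(w),\tag{4.3}
$$
where $W_*(z)$ is the supremum of $W$ on the ball centered at $z$. By Step 1,
$$
W_*(z)\le CMe^{2(1-\eta)h(\operatorname{Im}z)}\ \text{ for all }z,\qquad W_*(X)\le5\ \text{ for }X\in V.\tag{4.4}
$$

*Step 3: Form an operator.* Let $\chi$ be the Fourier transform of a fixed smooth even probability density supported in $A$. It is real and bounded by 1 on $\mathbb R^d$, with $\chi(0)=1$. For every $n$, it obeys $|\chi(z)|\le C_n(1+|z|)^{-n}e^{h(\operatorname{Im}z)}$. Define
$$
D(z,w)=\chi(\eta z)\chi(\eta w)G(z,w).
$$
By Eqs. (4.3) and (4.4) and the Paley–Wiener theorem, $D$ restricts to a Schwartz function on $\mathbb R^{2d}$ with spectrum in $A\times A$. It is thus the kernel of a Hilbert–Schmidt operator on $\mathcal H$, with
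$$
(D\psi_X)(y)=D(y,X),\qquad(D^\dagger\psi_X)(y)=\overline{D(X,y)}.
$$
Put $\delta=(D+D^\dagger)/2$. Its symbol is $\sigma_\delta(X)=\chi(\eta X)^2g(X)$. Since $|1-\chi(\eta X)^2|\le C\eta L$ on $V$, a small enough $c$ in Step 1 ensures
$$
\|f-\sigma_\delta\|_V\le1/8,\qquad\|\sigma_\delta\|_\infty\le M.\tag{4.5}
$$
When one argument of $G$ lies in $V$, only one of the two factors $W_*$ in Eq. (4.3) is large. Hence, for $X\in V$,
$$
\|\delta\psi_X\|^2\le P(M)\,M\int(1+|y|)^{4d+4}\chi(\eta y)^2dy\le P(M)\,M.
$$
Integrating Eq. (4.3) over both real variables gives $\|\delta\|_{\rm HS}\le P(M)M$ in the same way.

*Step 4: Iterate.* Start with $f_0=f$. Suppose that $f_k\in\mathcal B$ satisfies $\|f_k\|_V\le8^{-k}$ and $\|f_k\|_\infty\le2^kM$. Apply Steps 1–3 to $8^kf_k$, with $16^kM$ in place of $M$, and divide the resulting operator by $8^k$ to obtain $\delta_k$. By Eq. (4.5), $f_{k+1}=f_k-\sigma_{\delta_k}$ satisfies the same hypotheses at level $k+1$. Since $P(16^kM)\le(k+1)^CP(M)$,
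$$
\sup_{X\in V}\|\delta_k\psi_X\|\le2^{-k}(k+1)^C\sqrt{P(M)M},\qquad
\|\delta_k\|_{\rm HS}\le2^k(k+1)^CP(M)M.
$$
Let $n$ be the least integer with $8^{-n}\le\theta$, and take $\delta=\sum_{k<n}\delta_k$. The first bounds are summable in $k$. So are the second, because $2^k\le4^{-k}/\theta$ for $k<n$. This proves Eq. (4.1). ∎

## V. Measurements and estimators

### A. Direct imaging

**Proposition 1.** *From $n$ directly imaged photons, one can form an estimator $\check F\in\mathcal G$ such that, for every $F\in\mathcal G$,*
$$
\mathbb E\,|\check F-F|_{\rm D}\le P(n)/\sqrt n.
$$

*Proof.* Restrict the empirical characteristic function to $2A$ and invert the Fourier transform to obtain $\check p$. Since $p_F$ has spectrum in $2A$, Plancherel's theorem gives $\mathbb E\|\check p-p_F\|_{L^2}^2\le2^d/n$.

In a fixed weakly dense sequence in $\mathcal G$, let $\check F$ be the first element that minimizes $\|\check p-p_G\|_{L^2}$ over $G\in\mathcal G$ to within $1/n$. Then $\|p_{\check F-F}\|_{L^2}\le2\|\check p-p_F\|_{L^2}+1/n$. Apply Eq. (3.6) with $T=n$. ∎

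### B. A fixed mode sorter

Diagonalize the state of the uniform source,
$$
\rho(U)=\sum_{i\ge1}\lambda_i|\phi_i\rangle\langle\phi_i|,\qquad\lambda_1\ge\lambda_2\ge\dots>0.
$$
The $\phi_i$ can be taken to be real, and they form an orthonormal basis of $\mathcal H$. They are Slepian's generalized prolate spheroidal functions [20], which are familiar from coherent superresolution [21]. We interfere them in pairs, as Ref. [4] does with Hermite–Gaussian modes. Each photon is measured with the positive operator-valued measure
$$
E_{ij}^\pm=\frac{|\phi_i\pm\phi_j\rangle\langle\phi_i\pm\phi_j|}{8j^2}\quad(i<j),\qquad E_i=w_i|\phi_i\rangle\langle\phi_i|,\tag{5.1}
$$
where
$$
w_i=1-\frac{i-1}{4i^2}-\sum_{j>i}\frac1{4j^2}\ge\frac12.
$$
This requires only a mode sorter, beam splitters, and photon counters. It depends on $A$ and $V$ alone.

**Proposition 2.** *From $N$ photons measured with Eq. (5.1), one can form an estimator $\check F\in\mathcal G$ such that, for every $F\in\mathcal G$,*
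$$
\mathbb E\,|\check F-F|_{\rm Q}^2\le P(N)/N.
$$

*Proof.* Write $\rho_{ij}=F(\phi_i\phi_j)$ and $\tau=N^{-3}$.

We first show that few modes matter. A unit vector $u\in\mathcal H$ obeys $|u(z)|\le e^{h(\operatorname{Im}z)}$. Equation (3.5) with $T=N^2$ then gives
$$
\|u\|_V^2\le P_0\langle u|\rho(U)|u\rangle+2N^{-4}\tag{5.2}
$$
for a fixed factor $P_0=P(N)$. In particular, $\rho_{ii}\le P_0\lambda_i+2\tau$.

Expand $e^{-ik\cdot X}$ to degree $n-1$ in $k$. For $n\ge CL$, the remainder is at most $2^{-n}$ on $A\times V$. All the $\psi_X$ with $X\in V$ therefore lie within $2^{-n}$ of one subspace of dimension at most $m=n^d$. The min–max principle gives $\lambda_{m+1}\le4^{-n}$. We can thus choose $m\le P(N)$ with $P_0\lambda_{m+1}\le N^{-4}$. Applying Eq. (5.2) to unit vectors orthogonal to the first $m$ modes yields
$$
\sum_{i>m}\phi_i(X)^2\le3N^{-4},\qquad X\in V.\tag{5.3}
$$

Next we estimate the state. In terms of the photon counts $n_{ij}^\pm$ and $n_i$, define, for indices up to $m$,
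$$
\check\rho_{ij}=\check\rho_{ji}=\frac{2j^2(n_{ij}^+-n_{ij}^-)}N\quad(i<j),\qquad\check\rho_{ii}=\frac{n_i}{w_iN}.
$$
These entries are unbiased, with variances at most $m^2(\rho_{ii}+\rho_{jj})/N$. Set all other entries to zero, and define the norm
$$
\|Y\|_*^2=\sum_{i,j}\frac{|Y_{ij}|^2}{\lambda_i+\lambda_j+\tau}.
$$
By Eq. (5.3), the discarded part of $\rho(F)$ has Hilbert–Schmidt norm at most $2\sqrt3N^{-2}$. Hence
$$
\mathbb E\|\check\rho-\rho(F)\|_*^2\le\frac{m^4(P_0+4)}N+\frac{12}N\le\frac{P(N)}N.
$$
Let $\check F$ minimize $\|\check\rho-\rho(G)\|_*$ over the weakly compact set $\mathcal G$. Put $\mu=\check F-F$. The triangle inequality gives $\mathbb E\|\rho(\mu)\|_*^2\le P(N)/N$.

Finally, take $f\in\mathcal B$ with $\|f\|_V=1$, and let $M=\|f\|_\infty\ge1$. If $M\ge N$, then $|\mu(f)|\le2\le2\sqrt{M/N}$. If $M<N$, use Theorem 1 with $\theta=1/(2N)$ and the Cauchy–Schwarz inequality:
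$$
|\mu(f)|\le\frac1N+\left[2\operatorname{tr}\rho(U)\delta^2+\tau\|\delta\|_{\rm HS}^2\right]^{1/2}\|\rho(\mu)\|_*
\le\frac1N+P(N)\sqrt M\,\|\rho(\mu)\|_*.
$$
Together the two cases give $|\mu|_{\rm Q}\le2/\sqrt N+P(N)\|\rho(\mu)\|_*$, and the claim follows. ∎

## VI. The square-root law

### A. Each experiment simulates the other

Roughly $N^2$ directly imaged photons suffice to prepare $N$ photons in almost the correct quantum state. Conversely, $N$ sorted photons suffice to synthesize a camera record of roughly $N^2$ photons, at the price of adding a faint background to the object.

**Theorem 2.** *(a) The estimator of Proposition 1 satisfies, for every $F\in\mathcal G$ and $N\ge1$,*
$$
\left\|\mathbb E\,\rho(\check F)^{\otimes N}-\rho(F)^{\otimes N}\right\|_1\le P(n)\frac N{\sqrt n}.
$$

*(b) Assume the tail condition, and let $\check F$ be the estimator of Proposition 2. For every $F\in\mathcal G$ and $0<\epsilon\le1$, there is a random $G\in\mathcal G$ with $U/2\le G\le3U/2$ such that, for every $n\ge1$,*
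$$
\mathbb E\left\|p_{(1-\epsilon)\check F+\epsilon U}^{\otimes n}-p_{(1-\epsilon)F+\epsilon G}^{\otimes n}\right\|_1\le P(N)\frac{\sqrt n}{\epsilon^{3/2}N}.\tag{6.1}
$$

The experimenter can sample from the first density in Eq. (6.1). The background $G$ depends on $F$ and on the data, and it need not be known.

*Proof.* Part (a) follows from Proposition 1, Eq. (3.4), and the inequality $\|\rho^{\otimes N}-\rho'^{\otimes N}\|_1\le N\|\rho-\rho'\|_1$.

For part (b), fix the data, which take countably many values. Let $\mu=\check F-F$ and $\xi=|\mu|_{\rm Q}$. By Eq. (3.5) with $T=N$, every $f\in\mathcal B$ satisfies
$$
|\mu(f)|\le\xi\sqrt{P(N)\,U(|f|)\,\|f\|_\infty}+\frac{\xi\|f\|_\infty}{\sqrt N}\le\frac\epsilon4U(|f|)+t\|f\|_\infty,\tag{6.2}
$$
where $t=P(N)\xi^2/\epsilon+\xi/\sqrt N$. Proposition 2 gives $\mathbb E\,t\le P(N)/(\epsilon N)$.

Equip $L^1(U)\oplus\mathcal B$ with the seminorm $(\epsilon/4)U(|f_1|)+t\|f_2\|_\infty$. By Eq. (6.2) and the Hahn–Banach theorem, the functional $(f,f)\mapsto\mu(f)$ has an extension dominated by this seminorm. Thus there is a function $u$ with
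$$
|u|\le\epsilon/4,\qquad|\mu-uU|_{\rm D}\le t.
$$
Since $1\in\mathcal B$ and $\mu(1)=0$, we have $|U(u)|\le t$. The centered function $u_0=u-U(u)$ therefore satisfies $|u_0|\le\epsilon/2$ and $|\mu-u_0U|_{\rm D}\le2t$. Define
$$
G=\left[1+\frac{1-\epsilon}\epsilon u_0\right]U.
$$
This is a probability measure between $U/2$ and $3U/2$.

Let $F_1=(1-\epsilon)\check F+\epsilon U$ and $F_2=(1-\epsilon)F+\epsilon G$. Their difference is $(1-\epsilon)(\mu-u_0U)$. Equation (3.7) and $p_{F_1}\ge\epsilon p_U$ give
$$
\int\frac{(p_{F_1}-p_{F_2})^2}{p_{F_1}}dx\le\frac{P(N)(t+1/N)^2}\epsilon.
$$
The left-hand side bounds the relative entropy of $p_{F_2}$ with respect to $p_{F_1}$. By additivity and Pinsker's inequality, the $n$-fold products are within $P(N)(t+1/N)\sqrt{n/\epsilon}$ of each other in $L^1$. Taking the expectation proves Eq. (6.1). ∎

### B. Minimax risks and photon costs

Let $\ell(a,F)\in[0,1]$ be any loss that is measurable in the decision $a$. Prior knowledge is included by setting $\ell=0$ for the excluded objects. For a background level $\epsilon_0\in[0,1]$, define
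$$
\mathsf R_{\rm Q}(N;\epsilon_0)=\inf\ \sup_{F,G\in\mathcal G}\ \mathbb E_{(1-\epsilon_0)F+\epsilon_0G}\,\ell(a,F).
$$
The subscript on $\mathbb E$ is the distribution that emits the light. The infimum is over all measurements of $N$ photons, including collective ones, and all decision rules. Define $\mathsf R_{\rm D}(n;\epsilon_0)$ in the same way, with direct imaging of $n$ photons followed by any randomized rule.

**Theorem 3.** *Assume the tail condition. For every such loss, all $N,n\ge1$, and all $\epsilon_0\ge0$ and $\epsilon>0$ with $\epsilon_0+\epsilon\le1$,*
$$
\mathsf R_{\rm D}(n;\epsilon_0)\le\mathsf R_{\rm Q}(N;\epsilon_0)+P(n)\frac N{\sqrt n},\tag{6.3}
$$
$$
\mathsf R_{\rm Q}(N;\epsilon_0)\le\mathsf R_{\rm D}(n;\epsilon_0+\epsilon)+P(N)\frac{\sqrt n}{\epsilon^{3/2}N}.\tag{6.4}
$$
*Equation (6.4) remains true if the quantum measurement is required to be Eq. (5.1).*

*Proof.* Take any quantum procedure. The camera user computes $\check F$ and draws a decision from the distribution that the procedure would produce on $\rho(\check F)^{\otimes N}$. Theorem 2(a) gives Eq. (6.3).

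Now take any direct-imaging rule. The user of the mode sorter draws $n$ samples from $p_{(1-\epsilon)\check F+\epsilon U}$ and applies the rule to them. Apply Theorem 2(b) to the emitting distribution $(1-\epsilon_0)F+\epsilon_0G_0$. Up to the error in Eq. (6.1), and conditionally on the sorter data, the samples come from
$$
(1-\epsilon)[(1-\epsilon_0)F+\epsilon_0G_0]+\epsilon G.
$$
This probability measure dominates $(1-\epsilon_0-\epsilon)F$, so it is $F$ with a background of level $\epsilon_0+\epsilon$. Averaging over the data gives Eq. (6.4). ∎

For a Lipschitz loss, the background can be removed from the statement. Let $N_{\rm D}(\alpha)$ and $N_{\rm Q}(\alpha)$ be the least positive photon numbers for which the respective risks at $\epsilon_0=0$ are at most $\alpha$.

**Corollary 1.** *Assume the tail condition and $|\ell(a,F)-\ell(a,F')|\le\|F-F'\|_1$ for all $a$ and all $F,F'\in\mathcal G$. Then Eqs. (2.2) and (2.3) hold.*

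*Proof.* The Lipschitz property gives $\mathsf R_{\rm D}(n;\epsilon)\le\mathsf R_{\rm D}(n;0)+2\epsilon$. In Eq. (6.4), take $\epsilon_0=0$, $\epsilon=\gamma/4$, and $n=N_{\rm D}(\alpha)$, and choose $N$ so that the last term is at most $\gamma/2$. In Eq. (6.3), take $N=N_{\rm Q}(\alpha)$, and choose $n$ so that the last term is at most $\gamma$. The properties of $P$ in Sec. III A give the stated sizes of $N$ and $n$. ∎

For a general loss, the background cannot be omitted. Deciding whether a single point source is at $0$ or at $X$ costs order $|X|^{-2}$ photons as $X\to0$ with either kind of measurement. This is because both the trace distance of the states and the $L^1$ distance of the images are of order $|X|$, and the states are pure. The nuisance parameters are thus essential to the law.

## VII. Generalized Helstrom bound

In this section, assume the tail condition, and assume that $dF/dU$ lies between two positive constants. The constant in $P$ may depend on these two bounds.

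Let $\mathcal Z_F$ be the space of real zero-mean functions in $L^2(F)$. As in Ref. [3], each $a\in\mathcal Z_F$ defines a submodel $dF_\theta\propto[1+\tanh(\theta a)]dF$. Its Fisher information under direct imaging and its Helstrom information are
$$
J(a)=\int\frac{p_{aF}^2}{p_F}dx,\qquad K(a)=\sup_\delta\frac{[\operatorname{tr}\delta\rho(aF)]^2}{\operatorname{tr}\rho(F)\delta^2},\tag{7.1}
$$
where $\delta$ ranges over nonzero bounded self-adjoint operators. Both are at most $\|a\|_F^2$ by the Cauchy–Schwarz inequality. For $\beta=F(b)$ with $b\in L^2(F)$, the GHB with respect to these submodels is [6, Lemma 2]
$$
\tilde{\mathsf H}(b)=\sup_{0\ne a\in\mathcal Z_F}\frac{\langle a,b\rangle_F^2}{K(a)}.\tag{7.2}
$$
It is infinite if no influence operator exists.

The form $J$ is represented by the operator
$$
(\mathcal Ja)(X)=\int\psi(x-X)^2\,\frac{p_{aF}(x)}{p_F(x)}dx.\tag{7.3}
$$
By Eq. (3.7), $\mathcal J$ maps the unit ball into a bounded subset of $\mathcal B$, so it is compact by Montel's theorem. It is also injective, because $p_{aF}=0$ forces the entire Fourier transform of $aF$ to vanish on an open set. It therefore has an orthonormal eigenbasis $e_j$ with eigenvalues $s_j^2$, where $1\ge s_1\ge s_2\ge\dots>0$. Write $a_j=\langle a,e_j\rangle_F$ and $b_j=\langle b,e_j\rangle_F$.

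**Theorem 4.** *Under the assumptions of this section, every $a\in\mathcal Z_F$ satisfies*
$$
\sum_j\frac{s_j}{P(1/s_j)}a_j^2\le K(a)\le\sum_js_jP(1/s_j)\,a_j^2,\tag{7.4}
$$
*whereas $J(a)=\sum_js_j^2a_j^2$. Equation (2.4) holds for every $b\in L^2(F)$.*

*Proof.* For $k\ge0$, let $\mathcal Z_k$ be the span of the $e_j$ with $2^{-k-1}<s_j\le2^{-k}$. Write $P_k=P(2^k)$, and take a unit vector $a\in\mathcal Z_k$.

Since $p_F\le1$, we have $\|p_{aF}\|_{L^2}^2\le J(a)\le4^{-k}$. Lemma 2 with $T=2^k$ gives
$$
|aF|_{\rm D}\le P_k2^{-k},\qquad|p_{aF}/p_F|\le P_k2^{-k}.\tag{7.5}
$$
By Eq. (7.3), $\mathcal Ja$ extends to an element of $\mathcal B$ bounded by $P_k2^{-k}$. Apply this fact to $\mathcal J^{-1}a\in\mathcal Z_k$, whose norm is at most $4^{k+1}$. It shows that $a$ itself extends to some $f\in\mathcal B$, with
$$
\|f\|_\infty\le P_k2^k,\qquad\|f\|_V\le P_k.\tag{7.6}
$$
The second bound follows from the first and Eq. (3.5) with $T=2^k$.

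To bound $K(a)$, let $E$ be the spectral measure of a bounded self-adjoint $\delta$. Put $\pi=\operatorname{tr}E\rho(F)$ and $\nu=\operatorname{tr}E\rho(aF)$. Then $|d\nu/d\pi|\le\|f\|_V$ and $\|\nu\|_1\le\|\rho(aF)\|_1$. The Cauchy–Schwarz inequality gives
$$
\frac{[\operatorname{tr}\delta\rho(aF)]^2}{\operatorname{tr}\rho(F)\delta^2}\le\int\left(\frac{d\nu}{d\pi}\right)^2d\pi\le\|f\|_V\,\|\rho(aF)\|_1.
$$
Equations (3.4), (7.5), and (7.6) now yield $K(a)\le P_k2^{-k}$.

To bound $\tilde{\mathsf H}(a)$, apply Theorem 1 to $f/P_k$. As $\theta\to0$, we obtain operators with $\operatorname{tr}\rho(F)\delta^2\le P_k2^k$ whose symbols converge to $f$ uniformly on $V$. For any $a'\in\mathcal Z_F$,
$$
\langle a',a\rangle_F^2=\lim\,[\operatorname{tr}\delta\rho(a'F)]^2\le P_k2^kK(a').
$$
Hence $\tilde{\mathsf H}(a)\le P_k2^k$.

Both $\sqrt K$ and $\sqrt{\tilde{\mathsf H}}$ are suprema of absolute values of continuous linear functionals, so they are countably subadditive. Decompose a general vector into its components in the $\mathcal Z_k$, and use
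$$
\Big(\sum_kx_k\Big)^2\le2\sum_k(k+1)^2x_k^2.
$$
Absorbing $(k+1)^2$ into $P_k$ proves the upper bounds in Eqs. (7.4) and (2.4).

The lower bounds follow by duality. Inserting the upper bound on $K$ into Eq. (7.2) gives the lower bound on $\tilde{\mathsf H}$. Inserting the upper bound on $\tilde{\mathsf H}$ into $K(a)\ge\langle a,b\rangle_F^2/\tilde{\mathsf H}(b)$ and maximizing over finite combinations $b$ of the $e_j$ gives the lower bound on $K$. The formula for $\tilde{\mathsf C}$ is Eq. (7.2) with $J$ in place of $K$. ∎

By the min–max principle, the $j$th eigenvalue of the Helstrom form is within a factor $P(1/s_j)$ of $s_j$. In the language of Ref. [13], the quantum singular values are the square roots of the direct-imaging ones, up to these factors.

## VIII. Example: a frequency beyond the cutoff

Let $A$ be a ball of radius $\Omega/2$, and let $V$ be the ball $|X|\le L$, with $r=1$. Fix a vector $q$ with $|q|=s\Omega$ and $s>1$. The parameter of interest is $\beta=F(b)$ with $b(X)=\cos(q\cdot X)$.

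**Theorem 5.** *Fix $0<\alpha<1$. Let $N_{\rm Q}$ and $N_{\rm D}$ be the least photon numbers for which the minimax mean absolute error in $\beta$ over $\mathcal G$ is at most $\alpha$. Then*
$$
\lim_{L\to\infty}\frac{\ln N_{\rm Q}}{\Omega L}=\Xi(s),\qquad\lim_{L\to\infty}\frac{\ln N_{\rm D}}{\Omega L}=2\,\Xi(s).
$$
*The mode sorter of Eq. (5.1) attains the quantum exponent.*

For instance, $\Xi(2)\approx1.89$. The proof reduces the problem to approximation theory, following a familiar duality in functional estimation [22]. Define
$$
M_\alpha=\inf\{\|f\|_\infty:f\in\mathcal B,\ \|f-b\|_V\le\alpha\}.
$$

**Lemma 3.** *For every $0<\alpha<1$, we have $\ln M_\alpha/(\Omega L)\to\Xi(s)$ as $L\to\infty$.*

*Proof.* See Appendix D. Integrals of this type also appear in the classical asymptotics of prolate functions [23]. ∎

*Proof of Theorem 5.* Choose $f\in\mathcal B$ with $\|f-b\|_V\le\alpha/2$ and $\|f\|_\infty\le2M_{\alpha/2}$. By Proposition 2, the estimator $\check F(f)$ has mean absolute error at most
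$$
\alpha/2+\sqrt{P(N)M_{\alpha/2}/N}.
$$
Lemma 3 then gives the upper bound on the quantum exponent.

For the lower bound, take $\alpha<\alpha'<1$ and $M=M_{\alpha'}/2$, which exceeds 1 for large $L$. The convex set $\{f|_V:f\in\mathcal B,\ \|f\|_\infty\le M\}$ is at distance at least $\alpha'$ from $b$ in $C(V)$. The Hahn–Banach theorem provides a signed measure with
$$
\|\mu\|_1=1,\qquad\mu(b)\ge\alpha'+M|\mu|_{\rm D}.
$$
In particular, $|\mu(1)|\le|\mu|_{\rm D}\le1/M$. Normalize the positive and negative parts $\mu_\pm$ to obtain $F_\pm\in\mathcal G$. Then $\|F_\pm-2\mu_\pm\|_1\le1/M$, and so, by Eq. (3.4),
$$
F_+(b)-F_-(b)\ge2\alpha'-\frac2M,\qquad\left\|\rho(F_+)^{\otimes N}-\rho(F_-)^{\otimes N}\right\|_1\le\frac{4N}M.
$$
We may restrict any estimator to $[-1,1]$. Its means under $F_\pm$ then differ by at most $4N/M$, so its two mean absolute errors sum to at least $2\alpha'-6N/M$. Hence $N_{\rm Q}\ge(\alpha'-\alpha)M/3$, and Lemma 3 gives the matching exponent.

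The quantum exponent does not depend on $\alpha$. Corollary 1, applied to the loss $|a-\beta|/2$ with $a\in[-1,1]$, therefore shows that the direct-imaging exponent is twice as large. ∎

## IX. Conclusion

For a clear, convex, centrally symmetric aperture that satisfies the tail condition, and for the fields of view defined in Sec. II, we have reduced the quantum limit of incoherent imaging to the limit of direct imaging. Up to polynomial factors and the stated tolerances, one takes a square root. This applies to minimax photon costs and, for sources bounded above and away from zero, to the information operator. A fixed linear-optical measurement attains the minimax law, so adaptive and collective measurements can improve only the polynomial factors.

The results have limits. Our proofs give a large constant $C$ in $P$, so they identify exponents and do not predict practical photon budgets. For subdiffraction objects, $P$ contains a fixed inverse power of the object size, and the scalings of Refs. [5–7] remain sharper there. We do not decide the question in Ref. [3] of whether SPADE is exactly efficient, and the Gaussian point-spread function used there is outside our assumptions. Dark counts and mode crosstalk are not modeled.

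The proof uses convexity and symmetry to divide the bandwidth $2A$ equally between the two variables of a kernel. Obstructed and sparse apertures do not allow this division, and finding the law that replaces the square root for them is a natural next problem.

## Appendix A: The tail condition for balls and boxes

For a ball of radius $\kappa$,
$$
\psi(x)\propto|x|^{-d/2}J_{d/2}(\kappa|x|),\qquad|\nabla\psi(x)|\propto|x|^{-d/2}|J_{d/2+1}(\kappa|x|)|.
$$
The two Bessel functions have no common positive zero and are asymptotically in quadrature. With $e(x)=(1+|x|)^{-(d+1)/2}$, it follows that $|\psi|+|\nabla\psi|\ge ce$. The same asymptotics bound $\psi$ and its first two derivatives by $Ce$.

On $|v|\le t$, the first-order Taylor polynomial of $\psi(x+v)$ has root-mean-square value at least $cte(x)$, and the remainder is at most $Ct^2e(x)$. Hence
$$
\int_{|v|\le t}\psi(x+v)^2dv\ge ct^{d+2}e(x)^2
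$$
for small $t$, and then for all $t\le1$ by monotonicity. Since $\psi(x+u)^2\le C(1+|u|)^{d+1}e(x)^2$, Eq. (3.2) follows.

For a box, $\psi$ is a product of one-dimensional functions. Multiply their inequalities over a cube inscribed in $|v|\le t$.

## Appendix B: Proof of Lemma 1

We start in one variable. Let $G$ be entire, with $|G|\le m'$ on $[-1,1]$ and $|G|\le m'e^{2\Lambda}$ on $|\zeta|\le2$. The Green function $w(\zeta)=\ln|\zeta+\sqrt{\zeta^2-1}|$ is harmonic off $[-1,1]$ and is at most an absolute constant times $\operatorname{dist}(\zeta,[-1,1])^{1/2}$. The ellipse $\{w\le1\}$ lies in $|\zeta|\le2$, so the maximum principle gives $\ln|G/m'|\le2\Lambda w$ there. Therefore
$$
|G|\le2m'\quad\text{within distance }\kappa=c/\Lambda^2\le1\text{ of }[-1,1].\tag{B1}
$$

Let $V'\subseteq V$ be one of the convex pieces, containing a ball of radius $r$ centered at $x_0$. For $x\in V'$, apply Eq. (B1) with $m'=m$ to
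$$
G(\zeta)=g\!\left(\frac{x+x_0}2+\zeta\,\frac{x-x_0}2\right).
$$
At $\zeta=1+\kappa$, we find $|g|\le2m$ at the point $x+(\kappa/2)(x-x_0)$. By convexity, these points fill $V'+(\kappa/2)(V'-x_0)$. Thus $|g|\le2m$ at every real point within $\kappa r/2$ of $V$.

Now let $z=x+iy$, with $y\ne0$, lie within $r_*=\kappa^2r/4$ of $V$. Apply Eq. (B1) with $m'=2m$ to $G(\zeta)=g(x+\zeta\kappa ry/(4|y|))$. The point $z$ corresponds to some $|\zeta|\le\kappa$, so $|g(z)|\le4m$. This proves (i).

For (ii), let $|g(x)|=m$ with $x\in V'$. By (i) and Cauchy's estimate, $|g|\ge m/2$ within distance $r_*/16$ of $x$. Contract the inner ball of $V'$ toward $x$ by the factor $r_*/(32L)$. The resulting ball lies in $V'$ and within $r_*/16$ of $x$, and it has the stated radius. ∎

## Appendix C: Proof of Lemma 2

The Fourier transform $\hat\mu$ is entire, with $|\hat\mu(q)|\le2e^{L|\operatorname{Im}q|}$. Let $m_0=\max_{2A}|\hat\mu|$. Testing $\mu$ against shifted cosines gives $m_0\le|\mu|_{\rm D}$. We apply Lemma 1 to $\hat\mu$, with the fixed convex set $2A$ in place of $V$ and with $a=L$.

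We first show that
$$
m_0\le P(T)\|p_\mu\|_{L^2}+1/T.\tag{C1}
$$
If $m_0\ge1/T$, Lemma 1(ii) gives a ball in $2A$, of radius at least $1/P(T)$, on which $|\hat\mu|\ge m_0/2$. The concentric ball of half the radius lies in $2(1-t)A$ for some $t\ge1/P(T)$. For $q$ in that set, convexity and symmetry give $q/2+tA\subseteq A\cap(A+q)$. The optical transfer function $|A\cap(A+q)|/|A|$ is thus at least $t^d$ there. Since $\hat p_\mu$ is the product of $\hat\mu$ and this function, Plancherel's theorem gives Eq. (C1).

Next, fix an exponent $\nu\ge0$ depending only on $A$. We claim that
$$
|\mu(f)|\le P(T)(m_0+1/T)\sup_{x\in\mathbb R^d}\frac{|f(x)|}{(1+|x|)^\nu},\qquad f\in\mathcal B.\tag{C2}
$$
Apply Lemma 1(i) with $m=\max(m_0,1/T)$, so that $1/r_*\le P(T)$. Take a smooth cutoff $\omega$ that equals 1 near $2A$, is supported within $r_*/2$ of it, and has $k$th derivatives of order $r_*^{-k}$. By Cauchy's estimates, the derivatives of $\omega\hat\mu$ up to any fixed order are at most $P(T)m$. Its inverse Fourier transform $v$ therefore obeys
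$$
|v(x)|\le P(T)\,m\,(1+|x|)^{-\nu-d-1}.
$$
Since $\hat v=\hat\mu$ near $2A$, we have $\mu(f)=\int fv\,dx$. This proves Eq. (C2).

Equations (C1) and (C2) with $\nu=0$ give Eq. (3.6).

For Eq. (3.7), apply the tail condition with $t=r$ to a ball of radius $r$ inside $V$. It gives
$$
\psi(x-X)^2\le P(1)(1+|X|)^Cp_U(x)\qquad\text{for all }x,X\in\mathbb R^d.
$$
Use Eq. (C2) with $f(X)=\psi(x-X)^2$, together with $m_0\le|\mu|_{\rm D}$. ∎

## Appendix D: Proof of Lemma 3

Put $\lambda=\Omega L$ and $z=x+iy\in\mathbb C$. Constants in this appendix may depend on $s$ and on an auxiliary number $s'>1$. In the upper half-plane, define
$$
\Phi(z)=\int_0^z\sqrt{\frac{s'^2-t^2}{1-t^2}}\,dt,\qquad u=\operatorname{Im}\Phi,
$$
with the branch that is positive on $(-1,1)$. Extend $u$ evenly in $y$.

On the real axis, $u=0$ for $|x|\le1$ and $u=\Xi(s')$ for $|x|\ge s'$, with intermediate values on the two gaps. Let $S$ be the real axis with the two open gaps removed. The normal derivative $\operatorname{Re}\Phi'(x+i0)$ is nonnegative and vanishes on the gaps. Hence the continuous function $u$ is subharmonic on $\mathbb C$ and harmonic off $S$. Since $\Phi'=1+O(z^{-2})$ at infinity, $u-y$ is bounded in the upper half-plane. The maximum principle and a Taylor expansion give
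$$
|y|\le u\le|y|+\Xi(s'),\qquad u(z)=s'|y|+O(|z|^3)\ \text{ near }0.\tag{D1}
$$

*Lower bound.* Take $1<s'<s$. Suppose that, along a sequence $L\to\infty$, there are $f_L\in\mathcal B$ with $\|f_L-b\|_V\le\alpha$ and $\|f_L\|_\infty\le e^{\lambda\Xi(s')}$. Put $g_L(z)=f_L(Lzq/|q|)$. The function $\lambda^{-1}\ln|g_L/2|-u$ is subharmonic off $S$, bounded above by Eq. (D1), and nonpositive on $S$. The extended maximum principle gives $|g_L|\le2e^{\lambda u}$.

By Eq. (D1) and Montel's theorem, a subsequence of $g_L(z/\lambda)$ converges to an entire function $g$ with
$$
|g(z)|\le2e^{s'|y|},\qquad|g(x)-\cos sx|\le\alpha<1.
$$
Then $g(0)\ne0$, and $g$ has a zero between any two consecutive multiples of $\pi/s$. Jensen's formula on $|z|=R$ yields
$$
2sR/\pi-O(\ln R)\le2s'R/\pi+O(1),
$$
which is false for large $R$. Therefore $\liminf\lambda^{-1}\ln M_\alpha\ge\Xi(s')$.

*Upper bound.* Take $s'>s$. Near $[-1,1]$, substitute $z=\sin(\vartheta_1+i\vartheta_2)$. Uniformly in $\vartheta_1$, as $\vartheta_2\to0$,
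$$
u=|\vartheta_2|\left[\sqrt{s'^2-\sin^2\vartheta_1}+o(1)\right],\qquad|y|=|\cos\vartheta_1\sinh\vartheta_2|.
$$
Since $s'^2-\sin^2\vartheta_1-s^2\cos^2\vartheta_1\ge s'^2-s^2>0$, there is a neighborhood of $[-1,1]$ in which $u>s|y|$ off the segment. Let $\omega$ be a smooth cutoff, compactly supported in this neighborhood and equal to 1 near the segment. On the support of $\bar\partial\omega$, we have $u-s|y|\ge c_0$ for some $c_0>0$.

Hörmander's theorem [24, Theorem 4.4.2] states that, for a subharmonic $\varphi$ on $\mathbb C$, the equation $\bar\partial v=w$ has a solution with
$$
\int|v|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|w|^2e^{-\varphi}
$$
whenever the right-hand side is finite. Take $w=\cos(\lambda sz)\,\bar\partial\omega$ and $\varphi=2(\lambda-1)u$, with $\lambda\ge2$. The right-hand side is at most $Ce^{-2c_0\lambda}$, and $g_0=\omega\cos(\lambda sz)-v$ is entire.

The function $v$ is holomorphic near $[-1,1]$. The sub-mean-value inequality on small fixed discs where $u\le c_0/2$ gives $|v|\le Ce^{-c_0\lambda/2}$ on the segment. Moreover, $\int|g_0|^2e^{-\varphi}(1+|z|^2)^{-2}\le C$. The same inequality on discs of radius $1/\lambda$, together with Eq. (D1), gives
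$$
|g_0(z)|\le C\lambda(1+|z|^2)\,e^{(\lambda-1)[|y|+\Xi(s')]}.
$$
Multiply $g_0$ by $[\sin(z/\lambda)/(z/\lambda)]^2$ and take the real part on the real axis. The result $g_1$ has exponential type at most $\lambda$ and is bounded on $\mathbb R$ by $C\lambda^3e^{\lambda\Xi(s')}$. It is uniformly within $o(1)$ of $\cos(\lambda sx)$ on $[-1,1]$.

The function $f(X)=g_1(q\cdot X/(|q|L))$ thus belongs to $\mathcal B$, and $\|f-b\|_V\to0$. Hence $\limsup\lambda^{-1}\ln M_\alpha\le\Xi(s')$. Since $\Xi$ is continuous, letting $s'\to s$ in both bounds completes the proof. ∎
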